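\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator\inv{inv}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\tr{tr}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}

\title{Mallows Ranking Models: Every Local Maximum of the Likelihood Is Efficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study likelihood inference in Mallows' $\phi$ model and its infinite top-$t$ version when the sample is large, but too small to recover the central ranking. We prove that the estimated rank of an item is asymptotically normal, with an explicit variance that no estimator can improve. The number of items may be arbitrarily large or infinite. The result holds simultaneously for all rankings whose likelihood cannot be increased by exchanging two items. So although the MLE is NP-hard to compute, local search from any starting point finds an efficient estimator in polynomial time. We also prove a Wilks-type theorem, which gives the rate and the leading bias of the dispersion estimate. The variance formula yields a rule for the model size $t$.
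\end{abstract}

\section{Introduction}

Voters, judges and search engines report their opinions as ordered lists. Once the lists are merged into a consensus, one wants to know how far the rank given to an item may be from its true rank. The standard setting for this question is the $\phi$ model of \citet{Mallows},
\begin{equation}
\label{eq:model}
\PP_{\theta,\pi_0}(\pi)=\frac{1}{\Psi(\theta)}\,e^{-\theta\inv(\pi,\pi_0)},
\end{equation}
where $\pi_0$ is the {\em central ranking} of $n$ items, $\theta>0$ is the {\em dispersion parameter}, and $\inv$ counts the pairs on which two rankings disagree. Building on \citet{FV}, \citet{MB} extended the model to top-$t$ lists drawn from infinitely many items. The maximum likelihood estimate (MLE) $\widehat\pi_0$ from $N$ samples is the Kemeny ranking. It is NP-hard to compute \citep{BTT}, even for $N=3$ \citep{Madarasi,Peters}, and local search is a common substitute \citep{AM}.

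Our starting point is \citet{Tang}, who proved that the MLE $\widehat\theta$ is biased upwards, and gave exponential bounds on $\PP(\widehat\pi_0\ne\pi_0)$ for fixed $n$. He left open the rate of $\widehat\theta$, and the rate of $\widehat\pi_0$ in the infinite model. He also raised the problem of choosing the model size $t$, and proposed a heuristic based on regeneration.

Much of the existing theory concerns exact recovery. For fixed $\theta$, order $\log n$ samples determine $\pi_0$ \citep{CPS}, after which $\theta$ can be estimated at the parametric rate \citep{BFSZ}. With fewer samples, the closest result to ours is due to \citet{BM}. They showed that with high probability the global MLE displaces no item by more than $O(\theta^{-2}+\theta^{-1}+(\theta N)^{-1}\log n)$. Their algorithm for computing it has a running time bound that is exponential in $\theta^{-2}$. \citet{FKS} extended this to incomplete rankings. \citet{RV} allowed stronger noise, and found a ranking at least as likely as $\pi_0$. We know of no limit law for an estimated rank in this model, and of no such error bound for local maxima.

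In this paper we treat the regime in which individual ranks are uncertain. For complete rankings, our main result is that
\begin{equation}
\label{eq:headline}
\theta\sqrt N\,\big(\widehat\pi_0(a)-\pi_0(a)\big)\ \stackrel{d}{\longrightarrow}\ \NN(0,3)
\end{equation}
whenever $N\to\infty$, $\theta\sqrt N\to0$, and the distance from $\pi_0(a)$ to both ends of the ranking is large compared with $1/(\theta\sqrt N)$. The constant $3$ is optimal. Moreover, $\widehat\pi_0$ may be replaced by {\em any} local maximum of the likelihood, even one chosen adversarially after seeing the data. Small $\theta$ is natural when $n$ is large, since a fixed fraction of inverted pairs corresponds to $\theta\asymp1/n$ \citep{BFK}. In that scaling, \eqref{eq:headline} covers the whole range $1\ll N\ll n^2$.

Our contributions are the following.
\begin{itemize}
\item We bound the error of each rank, for all local maxima and all $(n,t,N,\theta)$, including $n=\infty$.
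\item We prove that all local maxima are asymptotically normal and efficient.
\item We show that twice the log-likelihood ratio is asymptotic to the number of observed items, and deduce the rate and the leading bias of $\widehat\theta$.
\item We compute the information lost by truncating rankings at depth $t$.
\end{itemize}
For the Bradley--Terry model, whose log-likelihood is concave in a continuous parameter, asymptotic normality in growing dimension was proved by \citet{SY} and \citet{GSZ}. \citet{CGZ} found a transition between exponential and polynomial ranking rates in that model. See also \citet{AA} for large sample theory of Mallows models with other distances.

\section{Mallows Models: Local Search Algorithm}

In this section we set up the finite and infinite models together, and describe the local maxima. Throughout, $C$ and $\kappa$ are positive absolute constants that may change from line to line, and $\Phi$ is the distribution function of a standard normal variable $Z$.

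\subsection{Finite and Infinite Mallows Models}

Let $2\le n\le\infty$, and let $1\le t\le n$ be finite. The items form the set $[n]$, with $[\infty]=\{1,2,\ldots\}$. A {\em ranking} $\sigma$ is a bijection of $[n]$, and $\sigma(a)$ is the rank of item $a$. When $\sigma$ is understood, we write $a\prec b$ for $\sigma(a)<\sigma(b)$. A {\em top-$t$ list} $\pi$ gives the ranks $1,\ldots,t$ to $t$ {\em listed} items, and we put $\pi(a)=t+1$ for all other items. Define
\[
\ep_{ab}(\pi):=\sgn(\pi(b)-\pi(a)),\qquad
\inv(\pi,\sigma):=\#\{(a,b):\pi(a)<\pi(b),\ \sigma(a)>\sigma(b)\}.
\]
Let $q:=e^{-\theta}$ and $[m]_q:=\sum_{0\le k<m}q^k$. Then \eqref{eq:model} is a distribution on top-$t$ lists, with $\Psi(\theta)=\prod_{j=1}^t[n-j+1]_q$. It is generated in stages: stage $j$ picks the $(k+1)$-th best remaining item with probability $q^k/[n-j+1]_q$. The case $t=n$ is Mallows' $\phi$ model. The case $n=\infty$ is the single parameter {\em Infinite Generalized Mallows} (IGM) model.

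We relabel the items so that $\pi_0=id$. Let $p_a$ be the probability that $a$ is listed, and $p_{abc}$ the probability that at least one of $a,b,c$ is listed.

\begin{proposition}
\label{prop:list}
Let $a<b$ and $d=b-a$.
\begin{itemize}
\item[(i)] Exchanging the labels $a$ and $b$ changes the probability of a list by a factor of at most $e^{2\theta d}$. Also $e^{-\theta d}p_a\le p_b\le p_a$.
\item[(ii)] $\PP(\ep_{ab}=-1)\le e^{-\theta d/2}\,\PP(\ep_{ab}=1)\le e^{-\theta d/2}p_a$.
\item[(iii)] The probability that both $a$ and $b$ are listed is at most $p_ap_b$.
\item[(iv)] For every item $c$,
\[
\EE(\ep_{ac}+\ep_{cb})=\tanh(\theta/2)\sum_{j=a}^{b-1}\chi_j(c),\qquad \chi_j(c):=\EE|\ep_{jc}-\ep_{j+1,c}|\le4p_j .
\]
If $j,j+1,c$ are distinct and have diameter $\Delta$, then $\chi_j(c)$ is within a factor $e^{4\theta\Delta}$ of $\frac23p_{j,j+1,c}$.
\end{itemize}
\end{proposition}

\begin{proof}
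(i) The transposition of $a$ and $b$ reverses $2d-1$ pairs. When $d=1$, a list with $\ep_{ab}=1$ is exactly $e^\theta$ times as likely as its image. Hence $e^{-\theta}p_a\le p_{a+1}\le p_a$.

(ii) Permuting the labels in $[a,b]$ does not affect the contribution to $\inv(\pi,id)$ of pairs with an item outside $[a,b]$. So given their number $M$, the listed items of $[a,b]$ form a top-$M$ Mallows list on $[a,b]$. For $0\le j<\min(d,M)$, its first $j$ choices avoid $a$ and $b$ with probability $q^j[d+1-j]_q[d-j]_q/([d+1]_q[d]_q)$. The next choice is then $a$ with probability $1/[d+1-j]_q$, and $b$ with $q^{d-j}$ times that probability. Putting $r=d-j$, we get
\[
\PP(\ep_{ab}=1)=q^d\sum_{r=1}^d\omega_re^{\theta r},\qquad
\PP(\ep_{ab}=-1)=q^d\sum_{r=1}^d\omega_r,\qquad
\omega_r:=\frac{[r]_q\,\PP(M>d-r)}{[d+1]_q[d]_q}.
\]
The weights are nondecreasing, so the weighted mean of $r$ is at least $d/2$. Now apply Jensen's inequality.

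(iii) The set of listed items equals a given $t$-set $S$ with probability proportional to $\prod_{c\in S}q^c$. The claim is then Newton's inequality $e_{t-2}e_t\le e_{t-1}^2$ for the elementary symmetric functions of $(q^c)_{c\ne a,b}$. The case $n=\infty$ follows by taking limits.

(iv) Write $\ep_{ac}+\ep_{cb}=\sum_{j=a}^{b-1}(\ep_{jc}-\ep_{j+1,c})$. The $j$-th term is zero or has the sign of $\ep_{j,j+1}$, and it changes sign when $j$ and $j+1$ are exchanged. The identity follows as in (i). The average of $|\ep_{jc}-\ep_{j+1,c}|$ over the six permutations of three distinct labels is $2/3$ if at least one of them is listed, and $0$ otherwise. Each such permutation is a product of at most two transpositions, so (i) gives the last claim.
\end{proof}

\subsection{Local Maxima of the Likelihood}

Let $\pi_1,\ldots,\pi_N$ be independent samples. An item is {\em seen} if it is listed in some sample, and $D$ denotes the number of seen items. Put
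\[
\nu_a:=Np_a,\qquad w_{ab}:=\sum_{k=1}^N\ep_{ab}(\pi_k),\qquad T_{abc}:=w_{ac}+w_{cb}.
\]
Note that $T_{aba}=T_{abb}=w_{ab}$. Each summand $\ep_{ac}+\ep_{cb}$ of $T_{abc}$ is zero or has the sign of $\ep_{ab}$. By Proposition \ref{prop:list}, for $a<b$ and all $c$,
\begin{equation}
\label{eq:moments}
0\le\EE T_{abc}\le2\theta(b-a)\nu_a,\qquad \Var T_{abc}\le8\nu_a .
\end{equation}

Call $\sigma$ a {\em local MLE} if it satisfies at least one of the following two conditions.
\begin{itemize}
\item No exchange of two items increases the likelihood.
\item No move of one item to another position increases the likelihood.
\end{itemize}
The set $\LL$ of local MLEs does not depend on $\theta$, and contains every MLE.

Changing the relation $b\prec a$ to $a\prec b$ adds $\theta w_{ab}$ to the log-likelihood. So if $\sigma\in\LL$ and $b\prec a$, then
\begin{equation}
\label{eq:stable}
\beta\,w_{ab}+\sum_{c:\ b\prec c\prec a}T_{abc}\le0\qquad\mbox{for some }\beta\in\{1,2\}.
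\end{equation}
Indeed, exchanging $a$ and $b$ gives $\beta=1$. Adding the inequalities for moving $a$ just before $b$, and for moving $b$ just after $a$, gives $\beta=2$. Our proofs use no other property of $\LL$.

\begin{proposition}
\label{prop:pareto}
Let $\sigma\in\LL$ and $b\prec a$. If $a$ or $b$ is seen, then $\ep_{ab}(\pi_k)=-1$ for some $k$. In particular, $b$ is seen.
\end{proposition}

\begin{proof}
Otherwise $w_{ab}>0$ and $T_{abc}\ge0$ for all $c$, which contradicts \eqref{eq:stable}.
\end{proof}

\subsection{Local Search Algorithm}

Put the seen items first, in any order. While some exchange of two seen items lowers $\sum_k\inv(\pi_k,\sigma)$, perform one. The objective is an integer between $0$ and $NtD$, and $D\le Nt$. So the algorithm stops in time polynomial in the size $Nt$ of the data, whatever $n$ and $\theta$ are. An exchange involving an unseen item does not lower any $\inv(\pi_k,\sigma)$, so the output belongs to $\LL$.

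\section{Statistical Properties of Local MLEs}

In this section we state and prove our results.

\subsection{Main Theorems}

The scale of the error at rank $i$ is
\begin{equation}
\label{eq:scale}
\ell_i:=\frac1{\theta\sqrt{Nv_i}},\qquad\mbox{where }v_i:=\frac{1-(1-p_i)^3}{3}\in\Big[\frac{p_i}3,\,p_i\Big].
\end{equation}
For complete rankings, $\ell_i=\sqrt3/(\theta\sqrt N)$. The first result needs no assumption on the parameters.

\begin{theorem}[Convergence rate]
\label{thm:rate}
For all $n\le\infty$, $t$, $N$, $\theta$, $i$ and $z>0$,
\[
\PP\Big(i\mbox{ is seen and }\sup_{\sigma\in\LL}|\sigma(i)-i|\ge z\ell_i\Big)\le C\exp(-\kappa z^{1/3}).
\]
\end{theorem}

Item $i$ is unseen with probability $(1-p_i)^N$. In the limit theorems, all of $n,t,N,\theta,i$ may vary along a sequence. We assume that
\begin{equation}
\label{eq:G}
Np_i\to\infty,\qquad \ell_i\to\infty,\qquad \min(i,n-i)/\ell_i\to\infty .
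\end{equation}
That is, the item is often listed, its rank is uncertain, and it is away from the ends on the scale of its error. Let $Y_i$ be the average of $w_{ci}/\sqrt{Nv_i}$ over the items $c$ with $|c-i|\le\ell_i$.

\begin{theorem}[Asymptotic normality and efficiency]
\label{thm:clt}
Assume \eqref{eq:G}.
\begin{itemize}
\item[(i)] We have $Y_i\stackrel d\to\NN(0,1)$, and
\[
\sup_{\sigma\in\LL}\left|\frac{\sigma(i)-i}{\ell_i}-Y_i\right|\to0\quad\mbox{in probability}.
\]
For finitely many distinct items satisfying \eqref{eq:G}, the $Y_i$ are asymptotically independent.
\item[(ii)] Let $\PP^j$ be the law of the data when item $i$ is moved to rank $j$ of the central ranking. For every sequence of estimators $\widehat r$ and every $z>0$,
\[
\lim_{K\to\infty}\liminf\ \max_{|j-i|\le K\ell_i}\PP^j\big(|\widehat r-j|\ge z\ell_i\big)\ge2\Phi(-z).
\]
Equality holds when $\widehat r$ is the rank of the item in any local MLE.
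\end{itemize}
\end{theorem}

The estimator in (ii) may know $\theta$ and the true order of all other items. So this knowledge is asymptotically of no use.

Next consider the log-likelihood ratio
\[
W(\sigma):=\sum_{k=1}^N\log\frac{\PP_{\theta,\sigma}(\pi_k)}{\PP_{\theta,\pi_0}(\pi_k)} .
\]
The following result says that, to first order, the discrete parameter $\pi_0$ behaves like $D$ real parameters.

\begin{theorem}[Wilks-type theorem]
\label{thm:wilks}
For all parameters, $\EE\sup_{\sigma\in\LL}|W(\sigma)|\le C\,\EE D$. If
\begin{equation}
\label{eq:W}
Np_1\to\infty,\qquad\ell_1\to\infty,\qquad n/\ell_1\to\infty,
\end{equation}
then $D/\EE D\to1$ and $\sup_{\sigma\in\LL}|2W(\sigma)/D-1|\to0$ in probability.
\end{theorem}

Let $\widehat\theta(\sigma)$ maximize the likelihood with the central ranking fixed at $\sigma$. Put $\psi:=\log\Psi$, and let $I:=N\theta^2\psi''(\theta)$ be the Fisher information for $\log\theta$ when $\pi_0$ is known.

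\begin{theorem}[Rate and bias of $\widehat\theta$]
\label{thm:theta}
Suppose that $\theta$ is bounded above and $\EE D=o(I)$. There are variables $\zeta\stackrel d\to\NN(0,1)$ such that, uniformly in $\sigma\in\LL$,
\begin{equation}
\label{eq:theta}
\frac{\widehat\theta(\sigma)}\theta-1=(1+o_P(1))\left(\frac\zeta{\sqrt I}+\frac{W(\sigma)}I\right).
\end{equation}
In particular, $\sqrt I\,(\widehat\theta/\theta-1)\stackrel d\to\NN(0,1)$ if $\EE D=o(\sqrt I)$. Under \eqref{eq:W}, the bias term $W(\sigma)/I$ equals $(1+o_P(1))D/(2I)$, and the condition $\EE D=o(\sqrt I)$ is also necessary.
\end{theorem}

Some questions remain. We do not expect the exponent $1/3$ in Theorem \ref{thm:rate} to be sharp. For the global MLE with $n$ and $\theta$ fixed, it is weaker than the known exponential bounds. When $Np_i$ or $\ell_i$ stays bounded, Theorem \ref{thm:rate} applies but we give no limit law. Models with a separate dispersion parameter at each stage are not treated here.

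\subsection{Proof of Theorem \ref{thm:rate}}

For $a<b$, let $F_{ab}$ be the event that $b$ is seen and $b\prec a$ for some $\sigma\in\LL$. Put $x_{ab}:=\theta(b-a)\sqrt{\nu_a}$. The key estimate is the following.

\begin{proposition}
\label{prop:inv}
For all parameters and all $a<b$, we have $\PP(F_{ab})\le C\exp(-x_{ab}^{1/3})$.
\end{proposition}

To deduce the theorem, assume $z\ge1$ and put $k=z\ell_i$. If $|\sigma(i)-i|\ge k$, then at least $k$ items on one side of $i$ are inverted with $i$. At least $k/2$ of them are at distance $d>k/2$ from $i$. If $i$ is seen, then by Proposition \ref{prop:pareto} each of these gives an event $F_{i,i+d}$ or $F_{i-d,i}$, whose parameter $x$ is at least $d/\ell_i$. By Markov's inequality, the probability in question is at most
\[
\frac Ck\sum_{d>k/2}\exp\big(-(d/\ell_i)^{1/3}\big)\le C\exp(-\kappa z^{1/3}).
\]

The idea of locating an optimal ranking by testing it against modifications is due to \citet{BM}. Their proof rearranges all items across a cut, which is not a local move. We use exchanges only. The difficulty is that the items between an exchanged pair may come from anywhere. We control them by the very estimate being proved, at a larger distance.

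\begin{proof}[Proof of Proposition \ref{prop:inv}]
Propositions \ref{prop:pareto} and \ref{prop:list}(ii) give
\begin{equation}
\label{eq:crude}
\PP(F_{ab})\le\nu_ae^{-\theta(b-a)/2}.
\end{equation}
Since $\nu_a\le N$, it follows that $\Lambda:=\sup_{a<b}\PP(F_{ab})\exp(x_{ab}^{1/3})$ is finite. It suffices to prove that $\Lambda\le C(1+\sqrt\Lambda)$.

Fix $a<b$, and write $d=b-a$, $\nu=\nu_a$, $x=x_{ab}$ and $\rho=\max(\theta d,1)$. We may assume $x\ge1$. If $\theta d\ge x^{2/5}$, then $\nu\le x^2$, and \eqref{eq:crude} gives $\PP(F_{ab})\le C\exp(-x^{1/3})$. So assume that $\rho\le x^{2/5}$. Then $\nu\ge x^{6/5}$.

\medskip\noindent{\bf Choice of pairs:}
If $d/\rho\ge4$, let $h=\lfloor d/(4\rho)\rfloor$ and $B=\{a+h+1,\ldots,a+2h\}$. The {\em test pairs} are $(a,m)$ and $(m,b)$ for $m\in B$. If $d/\rho<4$, let $h=1$ and $B=\{b\}$, with the single test pair $(a,b)$. In both cases $h\ge d/(8\rho)$. We claim that for a small absolute constant $\kappa_0\le1$, every test pair $(a',b')$ satisfies
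\begin{equation}
\label{eq:drift}
\EE T_{a'b'c}\ge2\lambda\quad\mbox{for all }c\in B,\qquad\mbox{where }\lambda:=\kappa_0\nu\min(\theta d,1)=\kappa_0\sqrt\nu\,x/\rho .
\end{equation}
In the first case $4\theta h\le1$. Apply Proposition \ref{prop:list}(iv), keeping the $h$ terms $j\in[a,a+h)$ for the pair $(a,m)$, and the $h$ terms $j\in[a+3h,a+4h)$ for $(m,b)$. Each has $\chi_j(c)\ge\frac23e^{-5}p_a$, and $\theta h\ge\min(\theta d,1)/8$. In the second case, Proposition \ref{prop:list}(ii) gives $\EE w_{ab}\ge\nu\tanh(\theta d/4)$. This proves \eqref{eq:drift}.

\medskip\noindent{\bf An inversion forces large errors:}
Let $A$ be the set of items within distance $128d$ of $[a,b]$, and put $\tau:=\lambda h/(16|A|)$. Then
\begin{equation}
\label{eq:tau}
\kappa\sqrt\nu\,x^{1/5}\le\kappa\sqrt\nu\,x/\rho^2\le\tau\le\lambda\le\nu .
\end{equation}
For a test pair $(a',b')$, write $T_c=T_{a'b'c}$. Let $\Gamma_c=F_{a'c}$ for $c>b$, and $\Gamma_c=F_{cb'}$ for $c<a$. Define
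\[
U_{a'b'}:=2\sum_{c\in B}(\lambda-T_c)_++\sum_{c\in A}(-\tau-T_c)_++\sum_{c\notin A}(-T_c)_+1_{\Gamma_c}.
\]
This variable does not depend on $\sigma$. Suppose that $\sigma\in\LL$, that $a'$ is seen, and that $b'\prec a'$. By Proposition \ref{prop:pareto}, $\Gamma_c$ occurs for each $c\notin A$ with $b'\prec c\prec a'$. Exactly one item $m$ of the pair lies in $B$, and $w_{a'b'}=T_m$. So \eqref{eq:stable} gives
\begin{equation}
\label{eq:U}
U_{a'b'}\ge\lambda\,\#\{c\in B:b'\preceq c\preceq a'\}-\lambda h/16 .
\end{equation}

Outside an event of probability at most $3e^{-\nu/e}$, item $a$ and at least half of $B$ are seen. Suppose this holds, and that $b\prec a$ for some $\sigma\in\LL$. Every $m\in B$ satisfies $m\prec a$ or $b\prec m$. So one of the two alternatives holds for $X\ge h/4$ seen items of $B$. Order these items by their distance in $\sigma$ from $a$, respectively from $b$. For the $r$-th of them, the count in \eqref{eq:U} is at least $r$. Summing over the test pairs, we get
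\begin{equation}
\label{eq:Usum}
\sum U_{a'b'}\ge\lambda X^2/2-\lambda hX/16\ge\lambda h^2/64 .
\end{equation}

\medskip\noindent{\bf The errors are small:}
By \eqref{eq:moments} and \eqref{eq:drift}, each summand in the first two sums of $U_{a'b'}$ is at most $(\EE T_c-T_c-\tau)_+$. By the Cauchy--Schwarz and Bernstein inequalities and \eqref{eq:tau}, its mean is at most
\[
C\sqrt\nu\exp(-\kappa\tau^2/\nu)\le C\sqrt\nu\exp(-\kappa x^{2/5})\le C\sqrt\nu\exp(-x^{1/3}).
\]
There are at most $Cd$ such summands. Now let $c$ be at distance $k>128d$ from $[a,b]$. Since $\nu_{a'}\ge\nu/e$, the parameter of the event $\Gamma_c$ is at least $xk/(2d)$. By \eqref{eq:moments} and the definition of $\Lambda$,
\[
\EE(-T_c)_+1_{\Gamma_c}\le\sqrt{8\nu\Lambda}\,\exp\Big(-\tfrac12\big(\tfrac{xk}{2d}\big)^{1/3}\Big)
\le\sqrt{8\nu\Lambda}\,\exp\Big(-x^{1/3}-\tfrac14\big(\tfrac{k}{2d}\big)^{1/3}\Big).
\]
Altogether, $\EE U_{a'b'}\le Cd\sqrt\nu\,(1+\sqrt\Lambda)\exp(-x^{1/3})$. There are at most $2h$ test pairs, and $d\sqrt\nu/(\lambda h)\le C\rho^2/x\le C$. Markov's inequality applied to \eqref{eq:Usum} yields
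\[
\PP(F_{ab})\le3e^{-\nu/e}+C(1+\sqrt\Lambda)\exp(-x^{1/3}).
\]
Since $\nu\ge x^{6/5}$, we conclude that $\Lambda\le C(1+\sqrt\Lambda)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

Write $p,v,\ell$ for $p_i,v_i,\ell_i$. By passing to subsequences, we may assume that $p$ converges. Note that $\theta\ell=(Nv)^{-1/2}\to0$. For $K\ge1$ let $J_K:=\{a:|a-i|\le K\ell\}$, which is eventually contained in $[n]$. Define
\[
\bar w_{ab}:=\frac{w_{ab}}{\sqrt{Nv}},\qquad y_a:=\frac1{|J_1|}\sum_{c\in J_1}\bar w_{ca},\qquad \eta_{ab}:=\bar w_{ab}-(y_b-y_a),
\]
so that $y_i=Y_i$. This is a local version of the decomposition of pairwise comparisons into a score part and a cyclic part \citep{JLYY}. We will show that near rank $i$, every local MLE essentially sorts the items by $y$.

\begin{proposition}
\label{prop:gauss}
Fix $K$. Take a fixed number of distinct items $a$, and of distinct unordered pairs $\{b,c\}$, in $J_K$. Uniformly in this choice, the variables $y_a-(a-i)/\ell$ and $\eta_{bc}$ have bounded moments of every order, and converge jointly to independent centered normal variables. The former have limiting variance $1$.
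\end{proposition}

The proof is at the end of this subsection. We first record three consequences, each for fixed $K$. By a second moment computation and monotonicity,
\begin{equation}
\label{eq:edf}
\sup_u\Big|\frac1\ell\#\{a\in J_K:y_a\le u\}-G_K(u)\Big|=o_P(1),\qquad G_K(u):=\int_{-K}^K\Phi(u-z)\,dz .
\end{equation}
Next, for $J=J_K$ and for $J=J_K\cap(i,\infty)$,
\begin{equation}
\label{eq:row}
\sup_u\Big|\sum_{c\in J}\eta_{ic}1_{\{y_c\le u\}}\Big|=o_P(\ell).
\end{equation}
For fixed $u\le\infty$, this holds because the sum has second moment $o(\ell^2)$. By \eqref{eq:edf}, for any $\delta>0$ there is a finite grid whose gaps each contain at most $\delta\ell$ of the $y_c$, with probability tending to one. Since $\sum_{c\in J}\eta_{ic}^2=O_P(\ell)$, the Cauchy--Schwarz inequality bounds the variation within a gap by $\sqrt\delta\,O_P(\ell)$. This gives \eqref{eq:row}.

Finally, let $H_a^K(\sigma)$ be the maximum of $|\sum_{c\in S}\eta_{ac}|$ over the intervals $S$ of the order induced by $\sigma$ on $J_K$. Then
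\begin{equation}
\label{eq:H}
\sup_\sigma\sum_{a\in J_K}H_a^K(\sigma)=o_P(\ell^2),
\end{equation}
where the supremum is over all rankings. To see this, we count four-cycles, as in the theory of quasi-random graphs \citep{CGW}. The matrix $\eta=(\eta_{ab})_{a,b\in J_K}$ is antisymmetric, and $\EE\tr\eta^4=o(\ell^4)$ by Proposition \ref{prop:gauss}. So $\|\eta\|_{\rm op}=o_P(\ell)$, while $\|\eta\|_F=O_P(\ell)$. Cut $J_K$ into $r$ blocks that are consecutive in $\sigma$ and have size at most $m=\lceil|J_K|/r\rceil$. An interval consists of full blocks and at most two partial blocks. Hence
\[
\sum_aH_a^K(\sigma)\le r|J_K|\,\|\eta\|_{\rm op}+2\sqrt{m|J_K|}\,\|\eta\|_F ,
\]
and \eqref{eq:H} follows by taking $r$ large.

\medskip\noindent{\bf Most items are sorted:}
Say that two items are {\em discordant} if they can be named $a,b$ so that $b\prec a$ and $y_b\ge y_a$. Let $Q_a^K(\sigma)$ be the number of items of $J_K$ that are discordant with $a$.

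Fix $\delta>0$ and $K'\ge2K$. For $a,b\in J_K$, put
\[
V_{ab}:=2|\bar w_{ab}|+\sum_{c\notin J_{K'}}|\bar w_{ac}+\bar w_{cb}|\,1_{\Gamma_c},
\]
where now $\Gamma_c=F_{ac}\cup F_{bc}$ for $c>i$, and $\Gamma_c=F_{ca}\cup F_{cb}$ for $c<i$. By \eqref{eq:moments}, $\|\bar w_{ac}+\bar w_{cb}\|_2\le CK$ eventually, for all $c$. So Proposition \ref{prop:inv} and the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:V}
\lim_{K'\to\infty}\limsup\ \max_{a,b\in J_K}\EE V_{ab}/\ell=0 .
\end{equation}
Let $\sigma\in\LL$, and let $a,b\in J_K$ be seen items with $b\prec a$ and $y_b-y_a\ge\delta$. Since $\bar w_{ac}+\bar w_{cb}=y_b-y_a+\eta_{ac}-\eta_{bc}$, the inequality \eqref{eq:stable} implies
\[
\delta\,\#\{c\in J_{K'}:b\prec c\prec a\}\le H_a^{K'}+H_b^{K'}+V_{ab}.
\]
If a given $a$ has $X$ such partners $b$, the left sides add up to at least $\delta X(X-1)/2$. The same holds with the roles of $a$ and $b$ reversed. The number of unseen items in $J_K$ is $o_P(\ell)$, because $Np\to\infty$. By \eqref{eq:edf}, at most $2\delta\ell+o_P(\ell)$ items $b\in J_K$ have $|y_b-y_a|<\delta$. Therefore, uniformly over seen $a\in J_K$ and $\sigma\in\LL$,
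\begin{equation}
\label{eq:Q}
Q_a^K\le\Big(\frac8\delta\sum_{b\in J_K}\big(H_a^{K'}+H_b^{K'}+V_{ab}\big)\Big)^{1/2}+2\delta\ell+o_P(\ell).
\end{equation}
Sum over $a$, and use the Cauchy--Schwarz inequality, \eqref{eq:H} and \eqref{eq:V}. Unseen items $a$ contribute $o_P(\ell^2)$. Taking the limit along the sequence, then $K'\to\infty$, and then $\delta\to0$, we obtain for every $K$ that
\begin{equation}
\label{eq:most}
\sup_{\sigma\in\LL}\sum_{a\in J_K}Q_a^K(\sigma)=o_P(\ell^2).
\end{equation}

\medskip\noindent{\bf The given item is sorted:}
Let $S$ be an initial segment of the order induced by $\sigma\in\LL$ on $J_K$. Let $S'$ consist of $|S|$ items of $J_K$ with the smallest values of $y$. Every item of $S\setminus S'$ is discordant with every item of $S'\setminus S$. So \eqref{eq:most} gives $|S\triangle S'|=o_P(\ell)$, uniformly in $S$ and $\sigma$. By \eqref{eq:edf}, $S'$ differs from a set $\{c\in J_K:y_c\le u\}$ by $o_P(\ell)$ tied items. Hence \eqref{eq:row} and the Cauchy--Schwarz inequality give $\sum_{c\in S}\eta_{ic}=o_P(\ell)$ uniformly.

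An interval is a difference of two initial segments, so $\sup_{\LL}H_i^K=o_P(\ell)$ for every $K$. Item $i$ is seen with probability tending to one. Applying \eqref{eq:Q} with $a=i$, and taking limits in the same order, we get
\begin{equation}
\label{eq:given}
\sup_{\sigma\in\LL}Q_i^K(\sigma)=o_P(\ell).
\end{equation}

\medskip\noindent{\bf Asymptotic normality:}
We have $\sigma(i)-i=\#\{b>i:b\prec i\}-\#\{b<i:i\prec b\}$. By \eqref{eq:given} and \eqref{eq:edf}, the items of $J_K$ contribute
\[
\#\{b\in J_K:b\prec i\}-\lfloor K\ell\rfloor=\ell\,(G_K(Y_i)-K)+o_P(\ell),
\]
uniformly in $\sigma\in\LL$. When $i$ is seen, the contribution of the other items is bounded by the number of events $F_{ib}$ and $F_{bi}$ with $b\notin J_K$ that occur. By Proposition \ref{prop:inv}, this number has mean at most $C\ell\exp(-\kappa K^{1/3})$. As $K\to\infty$, $G_K(u)-K\to u$ locally uniformly. Since $Y_i\stackrel d\to\NN(0,1)$, the expansion in (i) follows.

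Let $i<j$ both satisfy \eqref{eq:G}. Then $\Cov(Y_i,Y_j)$ is the average of the bounded quantities $\Cov(\ep_{ci},\ep_{c'j})/\sqrt{v_iv_j}$ over $|c-i|\le\ell_i$ and $|c'-j|\le\ell_j$. In all but a vanishing fraction of the terms, the four labels are distinct. Exchanging $c'$ and $j$, and using Proposition \ref{prop:list}(i), we see that $\EE\ep_{ci}\ep_{c'j}$ and $\EE\ep_{c'j}$ are then $o(p_j)$. As $p_j\le p_i$, we get $\Cov(Y_i,Y_j)\to0$. The multivariate Lindeberg theorem gives asymptotic independence.

\medskip\noindent{\bf Lower bound:}
Let $j\in J_K$ and $j'=j+\lceil2z\ell\rceil$. Under $\PP^j$, relabel the items by their central ranks. Then by Proposition \ref{prop:gauss},
\[
\log\frac{d\PP^{j'}}{d\PP^j}=-\theta\sum_{b=j+1}^{j'}w_{jb}=-\frac1\ell\sum_{b=j+1}^{j'}(y_b-y_j+\eta_{jb})\ \stackrel d\longrightarrow\ \NN(-2z^2,4z^2).
\]
The Neyman--Pearson lemma gives
\[
\PP^j\Big(\widehat r\ge\frac{j+j'}2\Big)+\PP^{j'}\Big(\widehat r<\frac{j+j'}2\Big)\ge\EE^j\min\Big(1,\frac{d\PP^{j'}}{d\PP^j}\Big)=2\Phi(-z)+o(1).
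\]
Add these inequalities along $m$ ranks that start at $i$ and have spacing $\lceil2z\ell\rceil$. The two events attached to the same rank $j$ are disjoint, and each implies $|\widehat r-j|\ge z\ell$. So for large $K$, the maximum in (ii) is at least $(1-1/m)\,2\Phi(-z)-o(1)$. Now let $m\to\infty$. Equality for local MLEs follows from (i), because every sequence $j\in J_K$ satisfies \eqref{eq:G} with $\ell_j\sim\ell$.

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
By Proposition \ref{prop:list}(i), $p_a\sim p$ on $J_K$, and permuting a bounded number of labels in $J_K$ changes probabilities by a factor $1+o(1)$.

We first show that $p_{abc}=3v+o(p)$ for distinct $a,b,c\in J_K$. If $p\to0$, this follows from Bonferroni's inequalities and Proposition \ref{prop:list}(iii). Otherwise, let $\varphi$ be the fraction of $J_K$ that is listed in one sample. It has mean $p+o(1)$, and variance at most $1/|J_K|$ by Proposition \ref{prop:list}(iii). All triples have the same $p_{abc}$ up to $o(1)$, and the average value is $\EE[1-(1-\varphi)^3]+o(1)=3v+o(1)$.

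Proposition \ref{prop:list}(iv) with $c=b$ now gives $\EE\ep_{ab}=\theta(b-a)v(1+o(1))+O(\theta p)$. So $\EE\bar w_{ab}=(b-a)/\ell+o(1)$, whence $\EE y_a=(a-i)/\ell+o(1)$ and $\EE\eta_{ab}=o(1)$.

The average of $\ep_{ba}\ep_{ca}$ over the permutations of three distinct labels is $1/3$ if at least one of them is listed, and $0$ otherwise. Hence $\EE\ep_{ba}\ep_{ca}=v+o(p)$. For four distinct labels, exchanging $a$ and $b$ gives $\EE\ep_{ab}\ep_{a'b'}=o(p)$. Also $\EE\ep_{ab}^2=p_a+p_b-\PP(a,b\mbox{ listed})=2p-p^2+o(p)$, by the argument used for triples. So $\Var\bar w_{ab}$ converges to a finite limit, and for distinct unordered pairs
\[
\Cov(\bar w_{ab},\bar w_{a'b'})=\Cov(\xi_b-\xi_a,\ \xi_{b'}-\xi_{a'})+o(1),
\]
where the $\xi_a$ are independent standard normal variables.

In a covariance involving an average over $J_1$, the coinciding pairs have vanishing weight. So the variance of $y_a$, and the covariance of any two different variables in the statement, can be computed up to $o(1)$ by substituting $\xi_b-\xi_a$ for $\bar w_{ab}$. This turns $\eta_{ab}$ into $0$, and $y_a$ into $\xi_a$ minus an average with vanishing variance. The limiting covariance matrix is thus diagonal, and $\Var y_a\to1$.

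Each variable is a sum of $N$ i.i.d.\ terms bounded by $3/\sqrt{Nv}\to0$, and has bounded mean and variance. Lindeberg's theorem gives joint normality, and Bernstein's inequality bounds the moments.
\end{proof}

\subsection{Proof of Theorem \ref{thm:wilks}}

Write $W(\sigma)=\sum_aW_a(\sigma)$, where
\[
W_a(\sigma):=-\theta\sum_{b>a,\ b\prec a}w_{ab}.
\]
By Proposition \ref{prop:pareto}, $\sup_\LL|W_a|\le W_a^*:=\theta\sum_{b>a}|w_{ab}|1_{F_{ab}}$.

\medskip\noindent{\bf Uniform bound:}
If $\nu_a\ge1$, then \eqref{eq:moments} and the boundedness of the summands give $\|w_{ab}\|_4\le C\sqrt{\nu_a}(1+x_{ab})$. By H\"older's inequality and Proposition \ref{prop:inv},
\begin{equation}
\label{eq:Wstar}
\|W_a^*\|_2\le C\theta\sqrt{\nu_a}\sum_{b>a}(1+x_{ab})\exp(-x_{ab}^{1/3}/4)\le C .
\end{equation}
If $\nu_a<1$, then Propositions \ref{prop:pareto} and \ref{prop:list}(ii) give
\[
\EE|w_{ab}|1_{F_{ab}}\le\sum_{k=1}^N\EE\big[|w_{ab}|\,;\ \ep_{ab}(\pi_k)=-1\big]\le\nu_a(1+2\nu_a)e^{-\theta(b-a)/2}.
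\]
In both cases $\EE W_a^*\le C\min(\nu_a,1)\le C\,\PP(a\mbox{ is seen})$. Summing over $a$ proves the first claim.

\medskip\noindent{\bf Contribution of one item:}
Let $i$ satisfy \eqref{eq:G}, so that $W_i=-\ell^{-1}\sum_{b>i,\,b\prec i}\bar w_{ib}$. The terms with $b\notin J_K$ are bounded in $L^2$ by the tail of the sum in \eqref{eq:Wstar}, which is uniformly small for large $K$. In the other terms, replace the condition $b\prec i$ by $y_b\le y_i$. By \eqref{eq:given}, \eqref{eq:edf} and the Cauchy--Schwarz inequality, the error is $o_P(1)$. By \eqref{eq:row}, we may then drop the terms $\eta_{ib}$. What remains is
\[
\frac1\ell\sum_{b\in J_K,\ b>i}(Y_i-y_b)_+ .
\]
By Proposition \ref{prop:gauss}, this expression with a fixed $u$ in place of $Y_i$ converges in probability to $\int_0^K\EE(u-z-Z)_+\,dz$. The convergence is locally uniform, since the expression is $K$-Lipschitz in $u$. As $K\to\infty$, the limit increases to $f(u):=\frac12\EE(u-Z)_+^2$. Since $W_i^*$ and $f(Y_i)$ are bounded in $L^2$, we conclude that
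\begin{equation}
\label{eq:Wi}
\EE\sup_{\sigma\in\LL}|W_i(\sigma)-f(Y_i)|\to0,\qquad \EE f(Y_i)\to\tfrac12\EE(\sqrt2Z)_+^2=\tfrac12 .
\end{equation}

\medskip\noindent{\bf Summation:}
Assume \eqref{eq:W}, which implies $\theta\to0$. Put $M:=\sqrt{\log\nu_1}\to\infty$ and $n_0:=\#\{a:\nu_a\ge M\}$. Since $\sum_a\nu_a=Nt$, we have $n_0\le Nt/M$.

Suppose that $n_0<n$, and let $a=n_0+1$. Then $M>\nu_a\ge\nu_1e^{-\theta n_0}$, so $\theta n_0\ge M^2-\log M$. Also $p_a\le M/\nu_1\le1/2$ eventually. For $b>a$, Proposition \ref{prop:list}(ii) and (iii) give $p_b\le p_ae^{-\theta(b-a)/2}+p_b/2$. Thus $\sum_{b>n_0}\nu_b\le CM/\theta$. So whether or not $n_0<n$,
\begin{equation}
\label{eq:tail}
\sum_{b>n_0}\nu_b=o(n_0),\qquad \EE|D-n_0|\le n_0e^{-M}+\sum_{b>n_0}\nu_b=o(n_0).
\end{equation}

Next, $\max_{i\le n_0}\ell_i=o(n_0)$. Indeed, if $\theta n_0\ge1$, then $\ell_i\le n_0\sqrt{3/M}$. If $\theta n_0<1$, then $n_0=n$ and $\ell_i\le3\ell_1=o(n)$. Since $\ell_i\ge\ell_1\to\infty$, we have $n_0\to\infty$, and for fixed $\delta>0$ every sequence $i\in[\delta n_0,(1-\delta)n_0]$ satisfies \eqref{eq:G}.

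So \eqref{eq:Wi} holds uniformly on this range. By Theorem \ref{thm:clt}(i) and the moment bounds, $\Cov(f(Y_i),f(Y_j))\to0$ uniformly over $i\ne j$ in the range. By Chebyshev's inequality, these items contribute $(\frac12-\delta+o_P(1))n_0$ to $W(\sigma)$, uniformly in $\sigma\in\LL$. The sum of $\EE W_a^*$ over the other items is at most $C\delta n_0+o(n_0)$. Letting $\delta\to0$ and using \eqref{eq:tail} completes the proof.

\subsection{Proof of Theorem \ref{thm:theta}}

By the stagewise construction, $\inv(\pi,\pi_0)$ is a sum of independent geometric variables truncated to $m=n-j+1$ values, for $j\le t$. Its mean is $-\psi'(\theta)$, its variance is $\psi''(\theta)$, and its third cumulant is $-\psi'''(\theta)$. For $2\le m\le\infty$ and bounded $\theta$, such a variable has variance of order $\min(m,1/\theta)^2$, and third absolute central moment $O(\min(m,1/\theta)^3)$. So these third moments add up to $O(\psi''(\theta)/\theta)$.

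This has two consequences. First, since $\EE D\ge1$ forces $I\to\infty$, Lyapunov's theorem gives
\[
\zeta:=-\frac\theta{\sqrt I}\sum_{k=1}^N\big(\inv(\pi_k,\pi_0)+\psi'(\theta)\big)\ \stackrel d\longrightarrow\ \NN(0,1).
\]
Second, $(\log\psi'')'=O(1/\theta)$, so that for $|u|\le1/2$,
\[
N\theta\big(\psi'((1+u)\theta)-\psi'(\theta)\big)=Iu\,(1+O(|u|)).
\]
The log-likelihood is strictly concave in the dispersion parameter, and the likelihood equation reads
\[
N\theta\big(\psi'(\widehat\theta(\sigma))-\psi'(\theta)\big)=\sqrt I\,\zeta+W(\sigma).
\]
By Theorem \ref{thm:wilks}, the right side is $o_P(I)$ uniformly on $\LL$. So with probability tending to one the equation has a root, and the root satisfies \eqref{eq:theta}. The remaining claims follow from Theorem \ref{thm:wilks}.

\section{Examples and `$t$' Selection}

In this section we specialize the theorems. The numbers below are values of formulas, not simulation results.

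\subsection{Complete Rankings}

For $t=n$ we have $p_i=1$ and $D=n$, and Theorem \ref{thm:clt} gives \eqref{eq:headline}. Suppose that $N\to\infty$, $\theta\sqrt N\to0$ and $n\theta\to\infty$. Then $I\sim Nn$, and Theorem \ref{thm:theta} gives
\[
\frac{\widehat\theta}\theta-1=\frac{1+o_P(1)}{2N}+\frac{\zeta+o_P(1)}{\sqrt{Nn}} .
\]
This quantifies the upward bias found by \citet{Tang}. As in the example of \citet{NS}, adding items does not reduce it. The usual confidence interval for $\theta$ is asymptotically valid if and only if $n=o(N)$. Multiplying $\widehat\theta$ by $1-1/(2N)$ extends its validity to $n=O(N)$. For items satisfying \eqref{eq:G}, the interval $\sigma(a)\pm1.96\sqrt3/(\widehat\theta\sqrt N)$ covers the true rank with limiting probability $95\%$, however large $n$ is.

\subsection{The Infinite Model}

For $n=\infty$ we have $\psi''(\theta)=t/(4\sinh^2(\theta/2))$. If $t$ and $\theta$ are fixed, then $p_b\le te^{-\theta(b-t)}$, so $\EE D=O(\log N)$. Theorem \ref{thm:theta} gives
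\[
\sqrt N(\widehat\theta-\theta)\ \stackrel d\longrightarrow\ \NN\big(0,\ 4\sinh^2(\theta/2)/t\big),
\]
although no finite sample determines $\pi_0$. Under \eqref{eq:W}, we have $I\sim Nt$ and $\EE D\sim n_0=o(I)$. The relative bias is then $D/(2Nt)$, which is half the ratio of distinct items to entries in the data.

\subsection{The Model Size}

By \eqref{eq:scale} and Theorem \ref{thm:clt}, the efficiency of top-$t$ lists relative to complete rankings, for estimating rank $i$, is $1-(1-p_i)^3$.

If $i\le t$ is unlisted, then the first $t-i+1$ choices made within $[i,n]$ all avoid $i$. Each of them does so with conditional probability at most $q$. Hence the efficiency is at least $1-e^{-3\theta(t-i+1)}$. When $n=\infty$, we have $p_i\le p_1=1-e^{-\theta t}$, so the efficiency is at most $1-e^{-3\theta t}$. Thus the model size
\begin{equation}
\label{eq:t}
t=k+\left\lceil\frac{\log(1/\delta)}{3\theta}\right\rceil
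\end{equation}
retains efficiency $1-\delta$ for every rank $i\le k$ that satisfies \eqref{eq:G}. In the IGM model, no size below $\log(1/\delta)/(3\theta)$ achieves this for any rank.

The heuristic of \citet{Tang} aims instead at the mean regeneration length of the infinite permutation \citep{PT}. This length is $\prod_{j\ge1}(1-e^{-j\theta})^{-1}$, which grows like $\exp((\pi^2/6+o(1))/\theta)$ as $\theta\to0$. For $\theta=0.1$ it is about $1.75\times10^6$, while \eqref{eq:t} with $\delta=0.05$ gives $t=k+10$. So in the single parameter model, nearly all the information about the leading ranks arrives long before the mean regeneration length.

\section{Conclusion}

We have developed likelihood inference for the finite and infinite Mallows models when the central ranking cannot be recovered. Estimated ranks have normal errors with the smallest possible variance. Each observed item costs one degree of freedom, and this determines the leading bias of the dispersion estimate.

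The proofs use only the exchange inequality \eqref{eq:stable}. So in this regime, the output of local search is asymptotically as accurate as the exact Kemeny ranking.

\end{document}
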